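# Model-Free State-Secrecy Codes for Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-Secrecy Codes hide the state of an unstable linear plant once the eavesdropper misses a packet that the authorized user receives. Their encoder is built from the system matrix. We ask what can be achieved when the sensor does not know this matrix, while the eavesdropper does. We assume direct state measurements, nondegenerate Gaussian noise, unquantized packets and reliable acknowledgments.

We first show that linear codes with finite memory need exact model knowledge. If arbitrarily long runs of packets reach both parties, a linear code with memory $d$ can make the eavesdropper's error diverge only when the plant has one of at most $d$ particular eigenvalues.

We then give two nonlinear codes that use no model, work for every unstable plant, and let the user decode exactly. The first divides the state by one coordinate of the last acknowledged state. After one missed packet, the eavesdropper's mean square error eventually stays above a random positive fraction of the open-loop error. The second writes the state in the basis of the last $n$ acknowledged states, where $n$ is the state dimension. After $n$ missed packets, her error covariance at time $k$ is within a factor $O(k)$ of the open-loop covariance on the whole unstable subspace. Her confidence regions must also grow at the open-loop exponential rate. With larger packets, one miss suffices for the same conclusions.

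## I. Introduction

Sensors that report over a wireless link can be overheard. When the reported signal is the state of a dynamical system, the dynamics can be used in its defense. The sensor can withhold measurements [1], or it can code against the eavesdropper's channel [2].

A particularly cheap defense is the State-Secrecy Code of Tsiamis, Gatsis and Pappas [3]. For a plant $x_{k+1}=Ax_k+w_{k+1}$, the sensor transmits

$$z_k=x_k-A^{k-t_k}x_{t_k},\tag{1}$$

where $t_k$ is the last acknowledged time. Suppose the user once receives a packet that the eavesdropper misses, which is called a *critical event*. From then on, the eavesdropper's error grows at the open-loop exponential rate. Later work treats stable modes [4], forged acknowledgments [5] and the absence of acknowledgments [6]. Partial encryption can make the error diverge in prescribed directions [7]. These designs take the system matrix as known. Model mismatch appears in [8], but as a means of defense.

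In practice, $A$ is identified from data, and an eavesdropper may identify it better than the designer did. This matters because (1) works by an exact cancellation. If the sensor uses a nominal matrix $\hat A$, consecutive receptions produce the packet $(A-\hat A)x_{k-1}+w_k$, which is a noisy measurement of the state. This paper asks whether secrecy after a critical event requires a model at all. To our knowledge, the question has not been studied.

Our codes replace cancellation by symmetry. The code (1) hides the addition of a free response $A^kv$, and this operation depends on $A$. We hide a multiplication of the trajectory by a constant matrix $H$, which can be done without knowing $A$. The eavesdropper can test each candidate $H$ against the dynamics. If $H$ commutes with $A$, however, it only replaces the noise $w_k$ by $Hw_k$. She resolves such changes at the statistical rate $1/\sqrt k$, while the state grows exponentially.

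Several ingredients have precedents. Dividing by the previous signal is the principle of differential modulation, including its matrix form [9]. Sultangazin and Tabuada [10] use secret isomorphisms and symmetries of deterministic systems for privacy in cloud control. Agarwal et al. [11] mirror a trajectory using one pre-shared bit, and show that this can maximize the eavesdropper's mean square error. Their mechanism also underlies Theorem 2(i) below. Since one hidden bit is weak protection, we also allow the eavesdropper to output a set of guesses, in the spirit of Schieler and Cuff [12]. Our estimation bounds adapt Le Cam's two-point method and the van Trees inequality [13].

Section II formulates the problem. Sections III–V contain the contributions:

- We show that a linear code with finite memory fails for almost every system matrix, on every i.i.d. channel where both parties can receive the same packet (Theorem 1, Corollary 1).
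- We give one code that achieves perfect secrecy in the sense of [3] for all unstable plants, under the same channel condition as [3]. It has the same packet dimension as (1) and costs $n$ divisions per step (Theorem 2).
- We give a model-free code that protects all unstable modes jointly, at the optimal exponential rates. It needs $n$ critical events, or one if packets are enlarged (Theorem 3, Corollary 2).

Section VI concludes, and the Appendices contain the proofs.

## II. Problem Formulation

### A. Dynamical system model

The sensor measures the state $x_k\in\mathbb R^n$ of

$$x_{k+1}=Ax_k+w_{k+1},\tag{2}$$

where $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_k\sim\mathcal N(0,Q)$ are independent. We call $(A,Q,\Sigma_0)$ the *plant*.

**Assumption 1.** The spectral radius satisfies $\rho(A)>1$, and $Q,\Sigma_0\succ0$.

The matrix $A$ may be singular and may have repeated, stable or marginal eigenvalues. The eavesdropper knows the plant exactly.

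### B. Channel model

At time $k$ the sensor sends a packet $z_k\in\mathbb R^p$, without quantization. We write $\gamma_{u,k}=1$ if the user receives it and $\gamma_k=1$ if the eavesdropper does. Otherwise these variables are zero. The outcomes have an arbitrary joint law and are independent of all other random variables. The user acknowledges each reception reliably, and the eavesdropper hears the acknowledgments. The reference time $t_k$ is the last $t<k$ with $\gamma_{u,t}=1$.

**Definition 1 (Critical event [3]).** Time $k$ is *critical* if $\gamma_{u,k}=1$ and $\gamma_k=0$.

### C. Encoder definition

The packet $z_k$ is computed from $x_0,\dots,x_k$, the earlier acknowledgments, and possibly private randomness independent of the state. The code is public and there is no pre-shared key. We fix the code first and then let the plant vary. Thus a code may use a nominal model, but it cannot depend on the true one.

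### D. MMSE estimation and guesses

The eavesdropper's information $\mathcal I_k$ consists of her intercepted packets and both outcome sequences up to time $k$. Define

$$\hat x_k=\mathbb E\{x_k\mid\mathcal I_k\},\qquad P_k=\operatorname{Cov}\{x_k\mid\mathcal I_k\},\qquad P_k^{op}=\operatorname{Cov}\{x_k\}.$$

Every code satisfies $\mathbb EP_k\preceq P_k^{op}$, so the open-loop covariance is the benchmark.

A large $P_k$ does not prevent the eavesdropper from knowing that $x_k$ is one of two distant points. We therefore also consider *guesses*. A guess is a Borel set $S_k$ chosen measurably from $\mathcal I_k$. It has *size* $\mu_k$ if its Lebesgue measure never exceeds the deterministic number $\mu_k$. A guess may have any number of pieces.

### E. Problem

**Definition 2 (Perfect secrecy [3]).** A code achieves perfect secrecy for a plant if, almost surely, the user recovers $x_k$ whenever $\gamma_{u,k}=1$, and $\operatorname{tr}P_k\to\infty$.

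**Problem.** Find one code that achieves perfect secrecy for every plant satisfying Assumption 1, and that forces successful guesses to be nearly as large as in open loop.

## III. Linear Codes Under Model Mismatch

We begin with the effect of a small modeling error on (1).

**Example 1.** Let $n=1$, and let the sensor use $\hat A=A+\epsilon$, with $\epsilon\neq0$ and $|\hat A|>1$. Suppose both parties receive every packet after a critical event. Then $z_k=-\epsilon x_{k-1}+w_k$ and $x_k=\hat Ax_{k-1}+z_k$. Hence

$$P_k^{-1}=\hat A^{-2}\left(P_{k-1}^{-1}+\epsilon^2/Q\right),\qquad P_k\to Q(\hat A^2-1)/\epsilon^2 .$$

The error is bounded, however small $\epsilon$ is. ⋄

One might try to repair this with more reference states, time-varying weights or artificial noise. The next definition includes all of these.

**Definition 3 (Linear code).** A code is *linear* if, for each fixed acknowledgment sequence, two conditions hold. Every packet is a linear function of the states and of private jointly Gaussian variables. At each reception time, the user obtains $x_k$ as a linear function of the packets received so far.

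The code has *memory $d$* if the decoder can be realized with a vector $s_k\in\mathbb R^d$ such that, at reception times,

$$x_k=F_ks_k+G_kz_k,\qquad s_{k+1}=\Phi_ks_k+\Gamma_kz_k .\tag{3}$$

All coefficients may depend on time and on the acknowledgments. ⋄

The codes of [3], [4] are linear with memory $n$.

**Theorem 1 (Linear codes must know an eigenvalue).** Fix a linear code. Fix a sequence of channel outcomes containing arbitrarily long runs with $\gamma_{u,k}=\gamma_k=1$. Suppose that either

(a) the code has memory $d$, or

(b) the sequence has only $m<\infty$ critical events, and $d=mp$.

Then there is a set $\Lambda\subset\mathbb C$ with at most $d$ elements, depending only on the code and the outcome sequence, such that

$$\liminf_{k\to\infty}\operatorname{tr}P_k<\infty\tag{4}$$

for every plant whose matrix $A$ has no eigenvalue in $\Lambda$. ⋄

**Corollary 1.** Fix $Q$, $\Sigma_0$ and a linear code. Suppose that either

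(a) the code has finite memory and the outcome pairs are i.i.d. with $\mathbb P(\gamma_{u,k}=\gamma_k=1)>0$, or

(b) almost surely, each party loses only finitely many packets.

Then, for Lebesgue-almost every $A$, (4) holds almost surely. ⋄

Case (b) includes the channel whose only loss is one critical event. On that channel, even unlimited memory does not make a linear code robust.

**Remark 1.** The bound $d$ is attained. Build (1) from a matrix $\hat A$ with $n$ distinct real unstable eigenvalues, so that $d=n$. Suppose $A$ shares one eigenpair $(\lambda,v)$ with $\hat A$, and let $k_0$ be critical. Adding $\theta\lambda^{j-k_0}v$ to every $x_j$ with $j\ge k_0$ changes only the missed packet and the noise at time $k_0$. The error therefore diverges, whatever the other eigenvalues of $A$ are. So $\Lambda$ must contain all $n$ eigenvalues of $\hat A$. ⋄

## IV. Perfect Secrecy Without a Model

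Our first code uses the reference state as a gain. Let $e_1,\dots,e_n$ be the standard basis vectors.

**Definition 4 (Gain code).** Until the first acknowledgment, send $z_k=x_k$. Afterwards, send

$$z_k=\frac{x_k}{e_1'x_{t_k}} .\tag{5}$$

The denominator is almost surely nonzero. The user knows it and decodes by multiplication. ⋄

> **Algorithm 1: Gain code**
> 1. Set $g=1$.
> 2. For $k=0,1,\dots$: transmit $x_k/g$. If the packet is acknowledged, set $g=e_1'x_k$.

**Example 2.** Let $n=1$. Suppose the user receives everything and the eavesdropper misses only $z_1$. She sees $x_0,\ x_2/x_1,\ x_3/x_2,\dots$. For every $h\neq0$, the trajectory $x_0,hx_1,hx_2,\dots$ explains these packets. From time 2 on it obeys (2) with noise $hw_k$, whatever $A$ is. So her later packets tell her about $h$ only through the noise variance. ⋄

**Theorem 2 (Model-free perfect secrecy).** Consider any plant satisfying Assumption 1, with the gain code. Suppose that, almost surely, at least one critical event occurs. Then:

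(i) Perfect secrecy is achieved, and

$$\liminf_{k\to\infty}\frac{\operatorname{tr}P_k}{\operatorname{tr}P_k^{op}}>0\quad\text{almost surely}.\tag{6}$$

(ii) For every $v\ne0$ and all guesses $S_k\subset\mathbb R$ of size $o\big(\sqrt{v'P_k^{op}v/k}\,\big)$,

$$\mathbb P(v'x_k\in S_k)\to0 .$$

(iii) Let $\mathcal B$ be the event that $k_0$ is critical, with $\mathbb P(\mathcal B)>0$, and set $P_{-1}^{op}=0$. For every $k\ge k_0$,

$$\mathbb E\{P_k\mid\mathcal B\}\succeq\frac2\pi\cdot\frac{P_k^{op}}{2n(k-k_0+1)+\operatorname{tr}(Q^{-1}AP^{op}_{k_0-1}A')} .\tag{7}$$

⋄

Part (i) comes from the unknown sign of the gain. Unlike the constant in [3], the limit inferior in (6) is random, and our bound on it can be very small if the critical event is late. Parts (ii) and (iii) use only the unknown magnitude of the gain, and (7) is explicit at every time. Their proofs also apply unchanged when $A$ varies with time, reading $A$ in (7) as the matrix of the step into $k_0$.

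**Remark 2.** The factor $\sqrt k$ in (ii) is sharp for this code. Suppose both parties receive everything after the critical time $k_0$, and put $g=e_1'x_{k_0}$. The eavesdropper can compute $u_j=x_j/g$ for $j>k_0$. She then has the residuals $u_j-Au_{j-1}=w_j/g$ for $j>k_0+1$. By the central limit theorem, their empirical variance gives $|g|$ with relative error $O(k^{-1/2})$ in probability. Thus two intervals of length $C\sqrt{v'P_k^{op}v/k}$ contain $v'x_k$ with probability close to one, when $C$ and $k$ are large. ⋄

## V. Secrecy in All Unstable Directions

Each packet of the gain code reveals the line through $x_k$. To protect the unstable modes jointly, we hide a whole coordinate system.

**Definition 5 (Basis code).** Set $X_0=I$ and send

$$z_k=X_k^{-1}x_k .\tag{8}$$

If the packet is acknowledged, set $X_{k+1}=[\,x_k,\ X_ke_1,\dots,X_ke_{n-1}]$. Otherwise set $X_{k+1}=X_k$. ⋄

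After $n$ receptions, the columns of $X_k$ are the last $n$ states received, and the user decodes by $x_k=X_kz_k$. The update can be written with a companion matrix:

$$X_{k+1}=X_kK(z_k),\qquad K(z)=[\,z,\ e_1,\dots,e_{n-1}].\tag{9}$$

We have $\det K(z)=\pm e_n'z$, and $z_k$ has a density given the past. By induction, every $X_k$ is almost surely invertible. Since $K(z)^{-1}$ has $O(n)$ nonzero entries, the sensor can maintain $X_k^{-1}$ with $O(n^2)$ operations per step.

The next objects are used only in the analysis. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus greater than one, and let $n_u$ be its rank. Let the columns of $J$ be an orthonormal basis of its range. The unstable dynamics and the unstable state are

$$A_u=J'AJ,\qquad x_k^u=J'\Pi x_k\in\mathbb R^{n_u}.$$

**Theorem 3 (All unstable modes).** Consider any plant satisfying Assumption 1, with the basis code. Suppose that, almost surely, at least $n$ critical events occur, at arbitrary times. Then:

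(i) Conclusions (i) and (ii) of Theorem 2 hold.

(ii) Almost surely there is a random $c>0$ such that, for all large $k$,

$$P_k\succeq\frac ck\,\Pi P_k^{op}\Pi' .\tag{10}$$

(iii) For all guesses $S_k\subset\mathbb R^{n_u}$ of size $o\big(k^{-n_u/2}|\det A_u|^k\big)$,

$$\mathbb P(x_k^u\in S_k)\to0 .$$

⋄

These exponential rates are optimal among all codes, including those that know the plant. For (ii), recall that $\mathbb EP_k\preceq P_k^{op}$. For (iii), the vector $A_u^{-k}x_k^u$ has bounded covariance. Hence an eavesdropper with no packets can already locate $x_k^u$, with high probability, in an ellipsoid of volume $O(|\det A_u|^k)$.

The $n$ critical events supply the $n^2$ numbers that specify a basis. A larger packet supplies them at once.

**Corollary 2 (One critical event).** Let $U_k$ be private, independent $n\times n$ matrices with i.i.d. standard Gaussian entries. Set $X_0=I$ and send $(X_k^{-1}x_k,\,U_k)$. After an acknowledgment set $X_{k+1}=X_kU_k$, and otherwise set $X_{k+1}=X_k$. If at least one critical event occurs almost surely, all conclusions of Theorem 3 hold for every plant satisfying Assumption 1. ⋄

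**Remark 3.** As in [3], packets are exact real vectors. In that model, a sufficiently irregular encoder could extract an endless key from the digits of a missed packet. The codes above are fixed rational maps with finite memory. We do not analyze their behavior under rounding. ⋄

## VI. Conclusion

With direct state measurements, secrecy after a critical event does not require a model of the plant. Finite-memory linear codes must match an eigenvalue exactly on the channels of Theorem 1. A division by the reference state works for every unstable plant, and its matrix version protects all unstable modes up to polynomial factors.

We have not determined whether every model-free rational code must lose the factor $k$ in (10). We also do not know whether such a code can achieve Theorem 3 with $n$-dimensional packets and one critical event. Output measurements and quantized packets remain open.

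## Appendix A: Estimation Bounds

The channel outcomes are independent of everything else, and those up to time $k$ belong to $\mathcal I_k$. We may therefore fix the entire outcome sequence, as in [3, Appendix A]. Then $\mathcal I_k$ is the increasing family of σ-algebras generated by the intercepted packets. Almost sure statements transfer to random outcomes by Fubini's theorem, and limits of probabilities transfer by dominated convergence.

On the null event that an encoder must invert a singular quantity, it sends zero. The letter $C$ denotes finite constants that may change from line to line.

### A. Hidden symmetries

Let $\mathcal G$ be a group of invertible matrices that commute with $A$. We say that a code *hides $\mathcal G$ from time $\kappa$* if there are a random element $D$ and a random $n\times q$ matrix $Y$, with first column $x_\kappa$, such that:

- **(H1)** $(D,Y)$ is independent of $(w_j)_{j>\kappa}$.
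- **(H2)** For almost every $D$, the matrix $Y$ has a conditional density $\phi(\cdot\mid D)$ that is continuous, and positive almost everywhere.
- **(H3)** For $k\ge\kappa$, the packets intercepted up to time $k$ are a function of $(D,Y,x_{\kappa+1},\dots,x_k)$. This function takes the same value at $(D,HY,Hx_{\kappa+1},\dots,Hx_k)$ for every $H\in\mathcal G$.

Lemmas 1 and 2 assume these conditions. Put $\omega=(D,Y,w_{\kappa+1},\dots,w_k)$. Since $HA=AH$, the substitution in (H3) is

$$T_H\omega=(D,HY,Hw_{\kappa+1},\dots,Hw_k).$$

It sends $x_k$ to $Hx_k$ and preserves everything that the eavesdropper computes. Let $\varphi$ be the $\mathcal N(0,Q)$ density. For invertible $H$, define

$$L_k(H)=|\det H|^{q}\,\frac{\phi(HY\mid D)}{\phi(Y\mid D)}\prod_{j=\kappa+1}^k|\det H|\,\frac{\varphi(Hw_j)}{\varphi(w_j)} .$$

A linear change of variables, conditional on $D$, gives

$$\mathbb Ef(\omega)=\mathbb E\{L_k(H)f(T_H\omega)\}\tag{11}$$

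for every nonnegative or integrable $f$.

**Lemma 1.** For $H\in\mathcal G$, $k\ge\kappa$, and every guess $S\subset\mathbb R^n$ at time $k$,

$$P_k\succeq\tfrac14\,\mathbb E\big\{\min(1,L_k(H))\,(H-I)x_kx_k'(H-I)'\mid\mathcal I_k\big\},\tag{12}$$

$$\mathbb P(x_k\in S)\le\mathbb P(Hx_k\in S)+\mathbb E(1-L_k(H))^+ .\tag{13}$$

*Proof.* Write $L=L_k(H)$. Fix $v\in\mathbb R^n$ and $F\in\mathcal I_k$, and put $a=v'(x_k-\hat x_k)$ and $b=v'(Hx_k-\hat x_k)$. By (11), $\mathbb E\{1_Fa^2\}=\mathbb E\{1_FLb^2\}$. Hence

$$\mathbb E\{1_Fa^2\}\ge\tfrac12\mathbb E\{1_F\min(1,L)(a^2+b^2)\}\ge\tfrac14\mathbb E\{1_F\min(1,L)(a-b)^2\}.$$

This holds for all $F$ and all rational $v$, which proves (12). For (13), equation (11) gives

$$\mathbb P(x_k\notin S)=\mathbb E\{L\,1_{\{Hx_k\notin S\}}\}\ge\mathbb P(Hx_k\notin S)-\mathbb E(1-L)^+ .\qquad\square$$

### B. Small perturbations

The next lemma controls the likelihood ratio for perturbations of order $1/\sqrt k$.

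**Lemma 2.** For $k>\|N\|^2$, put $\ell_k(N)=L_k(I+N/\sqrt k)$. There is a constant $C$, depending only on $n$ and $Q$, such that for every matrix $N$ and every $\beta>0$,

$$\liminf_k\ \max\{\ell_k(N),\ell_k(-N)\}\ge e^{-C\|N\|^2}\quad\text{almost surely},\tag{14}$$

$$\limsup_k\ \sup_{\|N\|\le\beta}\mathbb E(1-\ell_k(N))^+\le C(\beta+\beta^2).\tag{15}$$

*Proof.* Let $H=I+N/\sqrt k$, with $\|N\|\le\beta$ and $k\ge4\beta^2$. Expanding the Gaussian densities gives

$$\log\ell_k(N)=-\operatorname{tr}(NW_k)+R_k(N),\qquad W_k=\frac1{\sqrt k}\sum_{j=\kappa+1}^k(w_jw_j'Q^{-1}-I),$$

where

$$\begin{aligned}R_k(N)={}&\log\frac{(\det H)^q\,\phi(HY\mid D)}{\phi(Y\mid D)}+(k-\kappa)\Big(\log\det H-\frac{\operatorname{tr}N}{\sqrt k}\Big)\\&-\frac1{2k}\sum_{j=\kappa+1}^kw_j'N'Q^{-1}Nw_j .\end{aligned}$$

By (H2), the first term tends to zero almost surely, uniformly over $\|N\|\le\beta$. The second has modulus at most $n\beta^2$, because $|\log(1+z)-z|\le|z|^2$ for complex $|z|\le\frac12$. The third has modulus at most $\beta^2\|Q^{-1}\|\sum_j\|w_j\|^2/(2k)$. The strong law of large numbers now gives

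$$\limsup_k\ \sup_{\|N\|\le\beta}|R_k(N)|\le C\beta^2\quad\text{almost surely}.\tag{16}$$

The term $-\operatorname{tr}(NW_k)$ is nonnegative for one of $N$ and $-N$. This proves (14).

For (15), note that

$$(1-\ell_k(N))^+\le|\operatorname{tr}(NW_k)|+\min(1,|R_k(N)|).$$

The summands of $W_k$ are centered and i.i.d., so $\mathbb E\|W_k\|^2\le C$. The first term therefore has mean at most $C\beta$. For the second, apply the reverse Fatou lemma and (16). □

We will pass from pathwise bounds to conditional expectations as follows.

**Lemma 3.** If $Z_k\ge0$ and $\liminf_kZ_k>0$ almost surely, then $\liminf_k\mathbb E\{Z_k\mid\mathcal I_k\}>0$ almost surely.

*Proof.* Put $\underline Z_m=\min(1,\inf_{j\ge m}Z_j)$, and let $\mathcal I_\infty$ be generated by all the $\mathcal I_k$. By martingale convergence [14],

$$\liminf_k\mathbb E\{Z_k\mid\mathcal I_k\}\ge\mathbb E\{\underline Z_m\mid\mathcal I_\infty\}\quad\text{for every }m.$$

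As $m\to\infty$, the right side increases to the conditional expectation of a strictly positive variable. That expectation is almost surely positive. □

### C. Matrices that commute with the dynamics

The following lemma shows that there are enough symmetries to move the state in every unstable direction.

**Lemma 4.** Under Assumption 1, there are real matrices $N_1,\dots,N_{n_u}$ commuting with $A$ such that

$$[\,N_1x_k,\dots,N_{n_u}x_k]=JA_u^kM_k,\tag{17}$$

where $M_k$ converges almost surely to an invertible matrix. Moreover,

$$\Pi P_k^{op}\Pi'\preceq C\,JA_u^k(A_u^k)'J',\qquad\liminf_k\frac{\|x_k\|^2}{\operatorname{tr}P_k^{op}}>0\ \text{ almost surely}.\tag{18}$$

*Proof.* We have $AJ=JA_u$ and $J'\Pi A=A_uJ'\Pi$. Therefore

$$\xi_k:=A_u^{-k}x_k^u=J'\Pi x_0+\sum_{j=1}^kA_u^{-j}J'\Pi w_j .$$

The norms $\|A_u^{-j}\|$ decay geometrically, so $\xi_k$ converges almost surely and in $L^2$. The limit $\xi$ is Gaussian with covariance at least $J'\Pi\Sigma_0\Pi'J\succ0$. Since $\Pi x_k=JA_u^k\xi_k$, the first part of (18) follows.

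By the rational canonical form, $A_u$ is block diagonal in some real basis, with companion blocks $B_1,\dots,B_r$. In this basis, take the matrices

$$\operatorname{diag}(0,\dots,B_i^{\,j},\dots,0),\qquad 1\le i\le r,\quad 0\le j<\dim B_i .$$

There are $n_u$ of them, and they commute with $A_u$. Call them $\bar N_1,\dots,\bar N_{n_u}$. The polynomial $\det[\bar N_1y,\dots,\bar N_{n_u}y]$ is nonzero when each block of $y$ is a cyclic vector for the corresponding $B_i$. Since $\xi$ has a density, this polynomial is almost surely nonzero at $\xi$. Now (17) holds with

$$N_i=J\bar N_iJ'\Pi,\qquad M_k=[\bar N_1\xi_k,\dots,\bar N_{n_u}\xi_k].$$

Finally, (17) implies $\|A_u^k\|\,\sigma_{\min}(M_k)\le C\|x_k\|$. The second moment of $(I-\Pi)x_k$ grows at most polynomially, while $\|A_u^k\|\ge\rho(A)^k$. Thus $\operatorname{tr}P_k^{op}\le C\|A_u^k\|^2$, which proves the second part of (18). □

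## Appendix B: Proofs of Results

### A. Proof of Theorem 1

If $d=0$, the eavesdropper decodes whenever both parties receive a packet, and we take $\Lambda=\emptyset$. So let $d\ge1$ and $r=nd$.

There are infinitely many $k$ for which both parties receive packets $k-r,\dots,k$. For these times, put $\mathbf x_k=(x_{k-r},\dots,x_k)$. In case (a), equation (3) expresses $\mathbf x_k$ linearly through these packets and $s_{k-r}\in\mathbb R^d$. In case (b), $\mathbf x_k$ is linear in the user's packets, of which the eavesdropper lacks at most $m$. In both cases,

$$\mathbf x_k=\mathbf b_k+O_k\theta_k .$$

Here $\mathbf b_k$ is known to the eavesdropper, and $O_k$ has at most $d$ orthonormal columns. The matrix $O_k$ depends only on the code and the outcomes. Pass to a subsequence on which $O_k$ has a fixed size and converges to some $O$. Let $\mathcal V$ be the range of $O$. These choices do not depend on the plant.

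Define $\Delta_A(y_0,\dots,y_r)=(y_j-Ay_{j-1})_{j=1}^r$. Call $A$ *matched* if $\mathcal V\cap\ker\Delta_A\ne\{0\}$.

First, suppose that $A$ is not matched. Then $\Delta_AO$ is injective. For large $k$ in the subsequence, $\Delta_AO_k$ therefore has a left inverse $E_k$ with $\|E_k\|\le C$. Since $\Delta_A\mathbf x_k=(w_{k-r+1},\dots,w_k)=:\mathbf w_k$, we have

$$-E_k\Delta_A\mathbf b_k=\theta_k-E_k\mathbf w_k .$$

The eavesdropper can compute the left side. This gives her an estimate of $\mathbf x_k$ with mean square error at most $C^2r\operatorname{tr}Q$. All variables are jointly Gaussian, so $P_k$ is deterministic and its trace obeys the same bound. This proves (4) for unmatched $A$.

Second, we construct $\Lambda$ one element at a time. Given $\lambda_1,\dots,\lambda_{i-1}$, stop if every matched matrix has one of them as an eigenvalue. Otherwise, choose a matched $A_i$ that has none of them, and a vector $v_i\neq0$ with

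$$\mathbf y_i=(v_i,A_iv_i,\dots,A_i^rv_i)\in\mathcal V .$$

Let $\lambda_i$ be a root of the minimal polynomial of $v_i$ with respect to $A_i$.

Suppose the construction produces $d+1$ vectors. Since $\dim\mathcal V\le d$, there is a nontrivial relation $\sum_j\alpha_j\mathbf y_j=0$. Let $i$ be the smallest index with $\alpha_i\ne0$. Let $\chi$ be the product of the characteristic polynomials of $A_{i+1},\dots,A_{d+1}$, with $\chi=1$ if $i=d+1$. Its degree is at most $r$.

Combining the $r+1$ blocks of the relation with the coefficients of $\chi$ gives $\sum_j\alpha_j\chi(A_j)v_j=0$. By the Cayley–Hamilton theorem, this reduces to $\chi(A_i)v_i=0$. Hence $\chi(\lambda_i)=0$. But $\lambda_i$ is not an eigenvalue of any later $A_j$, a contradiction. The construction thus stops with at most $d$ numbers, and every matched matrix has one of them as an eigenvalue. □

### B. Proof of Corollary 1

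In both cases, almost every outcome sequence satisfies the hypotheses of Theorem 1. For such a sequence, the matrices that violate (4) lie in the zero set of the nonzero polynomial $\prod_{\lambda\in\Lambda}|\det(\lambda I-A)|^2$. This set has Lebesgue measure zero. Since $P_k$ is a Borel function of $A$ and the outcomes, Fubini's theorem gives the claim. □

### C. Proof of Theorem 2

Let $\kappa$ be any critical time, and set $D=(x_0,\dots,x_{\kappa-1})$ and $Y=x_\kappa$. Conditions (H1) and (H2) hold by (2) and Assumption 1. Packets before $\kappa$ are functions of $D$, and packet $\kappa$ is missed. For $j>\kappa$ we have $t_j\ge\kappa$, so (5) is unchanged when all states from time $\kappa$ on are multiplied by $h\neq0$. The code therefore hides $\{hI:h\ne0\}$ from time $\kappa$.

*Part (i).* The user decodes exactly. Take $H=-I$ in (12). The ratio $L=L_k(-I)=\phi(-Y\mid D)/\phi(Y\mid D)$ is almost surely positive and does not depend on $k$. We obtain

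$$\frac{\operatorname{tr}P_k}{\operatorname{tr}P_k^{op}}\ge\mathbb E\Big\{\min(1,L)\frac{\|x_k\|^2}{\operatorname{tr}P_k^{op}}\ \Big|\ \mathcal I_k\Big\}.$$

Lemma 3 and (18) give (6). Since $\operatorname{tr}P_k^{op}\to\infty$, perfect secrecy follows.

*Part (ii).* Let $\mu_k$ be the size of $S_k$, and fix $\beta>0$. Apply (13) to the set $\{x:v'x\in S_k\}$, with $H=(1+\theta/\sqrt k)I$. Average over $\theta$ uniform on $[-\beta,\beta]$. For fixed $\omega$, the number $v'Hx_k$ is uniform on an interval of length $2\beta|v'x_k|/\sqrt k$. Hence

$$\mathbb P(v'x_k\in S_k)\le\mathbb E\min\Big(1,\frac{\mu_k\sqrt k}{2\beta|v'x_k|}\Big)+\sup_{|\theta|\le\beta}\mathbb E(1-\ell_k(\theta I))^+ .$$

The variable $v'x_k/\sqrt{v'P_k^{op}v}$ is standard normal, so the first term tends to zero. By (15), the limit superior of the second is at most $C(\beta+\beta^2)$. Let $\beta\to0$.

*Part (iii).* Take $\kappa=k_0$, fix $v$, and put $f=\operatorname{sgn}(v'x_k)\,v'(x_k-\hat x_k)$. For $h>0$, equation (11) reads

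$$\mathbb Ef=\mathbb E\big\{L_k(hI)\big(f+(h-1)|v'x_k|\big)\big\}.$$

Here $\omega$ is a finite-dimensional Gaussian vector. The ratio $L_k(hI)$ is a power of $h$ times the exponential of a quadratic form in $\omega$ with coefficients $O(|h-1|)$. For $h$ near one, this ratio and its derivative are therefore dominated by a square-integrable variable. Differentiating at $h=1$ gives

$$\mathbb E\{\dot Lf\}=-\mathbb E|v'x_k|,\qquad\dot L=\sum_{j=\kappa}^k(n-w_j'Q^{-1}w_j)-w_\kappa'Q^{-1}Ax_{\kappa-1}.$$

If $\kappa=0$, the summand with $j=0$ is $n-x_0'\Sigma_0^{-1}x_0$, and the last term is absent.

The terms of $\dot L$ are centered and uncorrelated. Each summand has variance $2n$, and the last term has variance $\operatorname{tr}(Q^{-1}AP^{op}_{\kappa-1}A')$. Thus $\mathbb E\dot L^2$ is the denominator in (7). By the Cauchy–Schwarz inequality,

$$\tfrac2\pi\,v'P_k^{op}v=(\mathbb E|v'x_k|)^2\le\mathbb E\dot L^2\cdot\mathbb E\{v'P_kv\}.$$

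Averaging over the outcome sequences in $\mathcal B$ proves (7). □

### D. Proof of Theorem 3

We first show that any $n$ critical events hide the whole basis.

**Lemma 5.** Let $\tau_1<\dots<\tau_n=\kappa$ be the first $n$ critical times. From time $\kappa$, the basis code hides the group of all invertible matrices commuting with $A$.

*Proof.* Let $D$ consist of the packets $z_j$ at the noncritical times $j\le\kappa$. Let $Y=X_{\kappa+1}$, whose first column is $x_\kappa$. Condition (H1) is immediate.

The packets intercepted up to time $\kappa$ belong to $D$. For $j>\kappa$, each column of $X_j$ is a column of $Y$ or a state after time $\kappa$. Since $(HX_j)^{-1}Hx_j=X_j^{-1}x_j$, condition (H3) holds.

It remains to prove (H2). Put $V=[x_{\tau_1},\dots,x_{\tau_n}]$. The states $x_0,\dots,x_\kappa$ are recovered from $(D,V)$ by using $x_j=X_jz_j$ at the noncritical times. This map is polynomial and block triangular in time. It is one-to-one where all the $X_j$ are invertible, which holds almost surely. So $(D,V)$ has density

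$$\psi(x_0,\dots,x_\kappa)\prod_{j\le\kappa,\ j\text{ noncritical}}|\det X_j|,$$

where $\psi$ is the Gaussian density of the trajectory. This function is continuous, and positive outside the zero set of a nonzero polynomial. Thus (H2) holds with $V$ in place of $Y$. We will show that, for almost every $D$, the map $V\mapsto Y$ is affine and invertible.

By (9), a noncritical reception at time $j$ sends $X$ to $XK(z_j)$. A critical one sends $X$ to $XK(0)+x_je_1'$. Put $K_j=K(z_j)$ in the first case and $K_j=K(0)$ in the second. Then

$$Y=Y_0(D)+VB(D),\qquad\text{row }i\text{ of }B(D)=e_1'\prod_{\tau_i<j\le\kappa,\ \gamma_{u,j}=1}K_j ,$$

with factors in increasing time order. Since $D$ has a density, it suffices to find one value of $D$ at which the polynomial $\det B(D)$ is nonzero.

Choose $z$ so that the companion matrix $K=K(z)$ has eigenvalues $1,2,\dots,n$, and set every packet in $D$ equal to $z$. Note that $K=K(0)+ze_1'$. Replacing the factor $K(0)$ at time $\tau_l$ by $K$ therefore adds a multiple of row $l$ to each row $i<l$. This preserves the determinant. After all these replacements, row $i$ is $e_1'K^{m_i}$, where $m_i$ counts the receptions in $(\tau_i,\kappa]$. The exponents $m_i$ are distinct.

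Suppose these rows are dependent. Then $e_1'\chi(K)=0$ for a nonzero real polynomial $\chi$ with at most $n$ terms. The rows $e_1',e_1'K,\dots,e_1'K^{n-1}$ form a basis, and each is annihilated by $\chi(K)$. So $\chi(K)=0$, and $\chi$ has the $n$ positive roots $1,\dots,n$. Descartes' rule of signs allows at most $n-1$. Hence $\det B(D)\ne0$ at this value of $D$, and (H2) follows. □

We now prove the theorem, using only Lemma 5 and exact decoding.

*Part (i).* The hidden group contains every $hI$ with $h\neq0$. The proofs of Theorem 2(i) and (ii) therefore apply.

*Part (ii).* Take the matrices $N_i$ of Lemma 4. For large $k$, all the matrices $I\pm N_i/\sqrt k$ belong to the hidden group. Define

$$\eta_k=\min_i\ \min\big(1,\max\{\ell_k(N_i),\ell_k(-N_i)\}\big).$$

Average (12) over these $2n_u$ matrices and use (17):

$$\begin{aligned}P_k&\succeq\frac1{8n_uk}\,\mathbb E\Big\{\eta_k\sum_iN_ix_kx_k'N_i'\ \Big|\ \mathcal I_k\Big\}\\&\succeq\frac{\mathbb E\{\eta_k\,\sigma_{\min}(M_k)^2\mid\mathcal I_k\}}{8n_uk}\,JA_u^k(A_u^k)'J' .\end{aligned}$$

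By (14) and Lemma 4, $\liminf_k\eta_k\,\sigma_{\min}(M_k)^2>0$ almost surely. Lemma 3 and (18) now give (10).

*Part (iii).* Let $\mu_k$ be the size of $S_k$, and fix $\beta>0$. For $\theta\in[-\beta,\beta]^{n_u}$, put $H_\theta=I+k^{-1/2}\sum_i\theta_iN_i$. By (17),

$$J'\Pi H_\theta x_k=x_k^u+k^{-1/2}A_u^kM_k\theta .$$

For fixed $\omega$ and uniform $\theta$, this vector lies in $S_k$ with probability at most

$$\min\Big(1,\ \frac{\mu_k\,k^{n_u/2}}{(2\beta)^{n_u}\,|\det A_u|^k\,|\det M_k|}\Big).$$

This bound tends to zero almost surely, and hence in mean. Apply (13) to $\{x:J'\Pi x\in S_k\}$, average over $\theta$, and use (15). We obtain

$$\limsup_k\mathbb P(x_k^u\in S_k)\le C(\beta+\beta^2),$$

with $C$ independent of $\beta$. Let $\beta\to0$. □

### E. Proof of Corollary 2

The matrices $X_k$ are almost surely invertible and are known to the user, who therefore decodes exactly. Let $\kappa$ be a critical time, and put

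$$D=\big(x_0,\dots,x_{\kappa-1},(U_j)_{j\ne\kappa}\big),\qquad Y=[\,x_\kappa,\ X_\kappa U_\kappa].$$

Condition (H1) is immediate. Given $D$, the matrix $Y$ is a nondegenerate Gaussian, so (H2) holds.

Packets before $\kappa$ are functions of $D$, and packet $\kappa$ is missed. For $j>\kappa$, the matrix $X_j$ is $X_\kappa U_\kappa$ multiplied on the right by matrices contained in $D$. Hence $(X_j^{-1}x_j,U_j)$ is unchanged when $Y$ and the later states are multiplied on the left by $H$. This gives (H3).

The conclusion of Lemma 5 thus holds from time $\kappa$, and the proof of Theorem 3 applies. □

## References

[1] A. Tsiamis, K. Gatsis and G. J. Pappas, "State estimation with secrecy against eavesdroppers," arXiv:1612.04942.

[2] M. Wiese, T. J. Oechtering, K. H. Johansson, P. Papadimitratos, H. Sandberg and M. Skoglund, "Secure estimation and zero-error secrecy capacity," arXiv:1612.05552.

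[3] A. Tsiamis, K. Gatsis and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530.

[4] A. Tsiamis, K. Gatsis and G. J. Pappas, "An information matrix approach for state secrecy," arXiv:1809.07312.

[5] M. Lücke, J. Lu and D. E. Quevedo, "Coding for secrecy in remote state estimation with an adversary," *IEEE Trans. Autom. Control*, vol. 67, no. 9, pp. 4955–4962, 2022.

[6] J. M. Kennedy, J. J. Ford, D. E. Quevedo and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," arXiv:2212.08234.

[7] Z. Hu, J. J. R. Liu, J. Shang and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412.

[8] S. Özgen, S. Kohn, B. Noack and U. D. Hanebeck, "State estimation with model-mismatch-based secrecy against eavesdroppers," in *Proc. IEEE MFI*, 2019.

[9] B. M. Hochwald and W. Sweldens, "Differential unitary space-time modulation," *IEEE Trans. Commun.*, vol. 48, no. 12, 2000.

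[10] A. Sultangazin and P. Tabuada, "Symmetries and isomorphisms for privacy in control over the cloud," arXiv:1906.07460.

[11] G. K. Agarwal, M. Karmoose, S. Diggavi, C. Fragouli and P. Tabuada, "Distortion based light-weight security for cyber-physical systems," arXiv:2006.15998.

[12] C. Schieler and P. Cuff, "The henchman problem: Measuring secrecy by the minimum distortion in a list," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] R. Durrett, *Probability: Theory and Examples*, 4th ed. Cambridge University Press, 2010.
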